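# How Many Partial Packets Must a Receiver Store? Mutual Information Accumulation with Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver that accumulates mutual information must store the packets it has not yet decoded. We determine how much throughput is lost when their number is limited. Channels are static, link rates are arbitrary functions of the activation pattern, and each transmission carries coded symbols of one packet to one forwarder. Suppose there are at most $L$ links, each of which may hold $B$ partial packets. For all $B\ge2$ and $L\ge6$, the worst-case loss per link, relative to unlimited memory, is
$$\Theta\!\left(\frac{\log\min\{B,L\}}{B}\right)$$
packets per slot. The upper bound is attained by a centrally precomputed schedule that orders the activation patterns for all links at once. The lower bound holds for every policy, on networks whose nonzero rates lie in $[0.4,0.6]$.

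**Index Terms.** Mutual information accumulation, partial packet queues, stability region, bin covering, discrepancy.

## I. Introduction

With rateless codes, a link that is too weak to deliver a packet in one slot can deliver it in several. The receiver keeps its observations until they suffice for decoding. This technique, mutual information accumulation (MIA), trades receiver memory for throughput.

Several routing and scheduling schemes build on it. References [1], [2] optimize the route of a single packet. Yang, Liu and Draper [3] characterize the stability region when every packet has a single parent, and give two backpressure algorithms for it. Reference [4] treats fading links. Reference [5] studies limited memory on a point-to-point link, where the stored observations are compressed.

The model of [3] gives every node unlimited room for partial packets, and it rounds every link rate down to the reciprocal of an integer. The second assumption makes the first harmless, since one partial packet per link is then enough. Section VI-B of [3], however, lets the rates depend on the activation pattern, and in that setting rounding wastes throughput. Suppose two links have rates $(0.6,0.4)$ under one pattern and $(0.4,0.6)$ under another. Alternating the patterns gives each link $1/2$ packet per slot, whereas the rounded rates give $5/12$.

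To recover this throughput, a link must combine slots whose rates complement each other, and it must store the packet in between. One link alone would ask for complementary patterns to be scheduled consecutively. But different links need different patterns to be close in time, and they all share one schedule. We ask how much memory it takes to resolve this conflict.

Assigning the slots of one link to packets is a bin covering problem, with partial packets as open bins. Reference [6] attains the optimal rate for i.i.d. items using unboundedly many open bins. References [7], [8] study a bounded number of open bins, through a heuristic and through the case of one bin, respectively. For online bin packing of uniform items, $B$ open bins force waste $\Omega(1/B)$ per item [9]. Shor [10], [11] relates online packing to planar matching [12]. Kanoria [13] uses the same connection for dynamic matching on a line with $B$ waiting units, obtaining bounds $\Omega(\log B/B)$ and $O(\log^2B/B)$; see also [14]. In all of this work there is one stream of items, and its order is given. Here the order is chosen, and it must serve $L$ covering problems simultaneously. We know of no earlier bounds for that problem.

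We make three contributions.

- We characterize the stability region without rounding the rates.
- We show that $B$ partial packets per link cost each link $O(\log\min\{B,L\}/B)$ packets per slot.
- We prove a matching lower bound for $L\ge6$. Thus a small loss $\epsilon$ requires $\Theta(\epsilon^{-1}\log\min\{L,1/\epsilon\})$ partial packets per link in the worst case.

Section II describes the model and Section III the capacity region. Section IV presents the scheduling algorithm, and Section V the lower bound. Section VI discusses the scope of the results, and Section VII concludes. The proofs are in the appendices.

## II. System Model

### A. The Basic Setting

We follow [3], with pattern-dependent rates. Time is slotted. Packets destined for node $c$ arrive at node $i$ according to a bounded i.i.d. process of rate $\lambda_i^c$. A policy is *stable* if each such stream is delivered at its arrival rate almost surely.

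In each slot the controller takes an *action* $\beta$. It consists of a feasible activation pattern $s$, which is a set of nodes, and at most one outgoing link for each node in $s$. A selected link $\ell=(i,j)$ has rate $r_\ell(\beta)=r_{ij}(s)\in[0,1]$, in packets per slot. An unselected link has rate zero. The function $r_{ij}(s)$ is arbitrary and known. We count as links the ordered pairs that have positive rate under some action.

### B. Mutual Information Accumulation with Finite Memory

As in Assumptions A1–A2 of [3], a packet has one decoded copy and one potential forwarder at a time. In one slot a selected link carries coded symbols of one packet, possibly a dummy. The packet is decoded once the rates of its stored slots sum to at least one. A receiver may discard a partial packet at any time.

We add one constraint: *at the end of every slot, at most $B$ undecoded packets are stored for each link.* Let $\Lambda_B$ be the closure of the set of arrival rates that can be stabilized under this constraint. We allow $B=\infty$.

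Throughout, $\log$ has base 2, $|\cdot|_p$ is the $\ell_p$ norm, and all implied constants are absolute.

## III. Network Capacity with Finite Memory

A *frame* is a finite sequence of actions together with an assignment of each link's slots to packets. It starts with empty memory, and transmitters are assumed always to have packets. Its *rate vector* lists the number of packets decoded per slot on each link. Let $\Gamma_B$ be the closure of the set of nonnegative vectors dominated by the rate vector of a frame that obeys the limit $B$. Frames can be concatenated, so $\Gamma_B$ is convex.

Let $F$ be a distribution on finitely many rates. A *cover* $C$ is a minimal multiset of these rates with sum at least one, and $C(r)$ is the multiplicity of $r$ in it. Define the usual bin covering value
$$\nu(F)=\max\Big\{\sum_C y_C:\ y\ge0,\ \sum_C y_C\,C(r)\le F(r)\ \text{ for all } r\Big\}.$$
For a distribution $\pi$ on actions, let $F_\ell^\pi$ be the law of $r_\ell(\beta)$.

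**Theorem 1.** *(a) For $1\le B\le\infty$, $\Lambda_B$ consists of all $\lambda\ge0$ for which there are flows $\mu^c_{ij}\ge0$ with*
$$\sum_l\mu^c_{li}+\lambda_i^c\le\sum_j\mu^c_{ij}\quad(i\ne c),\qquad \Big(\sum_c\mu^c_{ij}\Big)_{(i,j)}\in\Gamma_B .$$
*(b) $\Gamma_\infty$ consists of all $\mu\ge0$ for which some $\pi$ satisfies $\mu_\ell\le\nu(F^\pi_\ell)$ for every link $\ell$.*

The proof, in Appendix A, is a routine extension of the argument in [3]. Memory therefore affects the network only through $\Gamma_B$. Define the *loss* of a network as the least $\epsilon\ge0$ such that
$$(\mu-\epsilon\mathbf 1)^+\in\Gamma_B\quad\text{for every }\mu\in\Gamma_\infty .$$
Let $\epsilon^*(B,L)$ be the supremum of the loss over networks with at most $L$ links.

If the loss is $\epsilon$ and nodes have degree at most $d$, then $\lambda+d\epsilon\mathbf 1\in\Lambda_\infty$ implies $\lambda\in\Lambda_B$. Indeed, removing up to $\epsilon$ units of flow from every link reduces each outflow by at most $d\epsilon$ and increases no inflow.

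## IV. The Balanced Frame Algorithm

Fix $\pi$, an integer $L\ge2$ bounding the number of links, and a power of two $M\ge2$. Put
$$M_0=\min\{M,2^{\lceil2\log L\rceil}\},\qquad m=\log M_0,\qquad H=mM_0 .$$
We will lose $O(1/M)$ packets per slot while storing $O(Mm)$ partial packets.

### A. Cells and Transfers

For each link, sort the actions by increasing rate and cut their probability mass into $M$ equal *cells*, splitting actions where necessary. We refine the actions so that each one has a definite cell for every link.

Give the slots of a frame distinct time stamps in $(0,\tau]$, where $\tau$ is an integer. The stamps only specify the order of the slots. For a given link, let $N_a(t)$ count the slots of cell $a$ with stamp at most $t$. Ideally $N_a(t)$ would stay close to $Ht$. We need less than this, because a slot from a higher cell can replace one from a lower cell.

A *transfer* is a vector of functions $\Psi=(\Psi_0,\dots,\Psi_M)$ with $\Psi_0=\Psi_M\equiv0$ and $\Psi(0)=0$. Write $(\nabla\Psi)_a=\Psi_a-\Psi_{a-1}$, and let $\operatorname{Lip}\Psi$ be the largest Lipschitz constant of a component. The link is *$(\kappa,\Delta)$-balanced* if some transfer satisfies
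$$\operatorname{Lip}\Psi\le\kappa H,\qquad |N(t)-Ht\mathbf 1+\nabla\Psi(t)|_1\le\Delta\quad(0\le t\le\tau).$$
The nondecreasing function $\kappa Ht+\Psi_a(t)$ is the amount handed down from cell $a+1$ to cell $a$. We call the $\ell_1$ term the *residual*.

**Lemma 1.** *Let $\kappa$ be a positive integer and $T=MH\tau$. The slots of a $(\kappa,\Delta)$-balanced link $\ell$ can be assigned to packets so that at most $2\Delta+5M$ partial packets are ever stored, and the number decoded is at least*
$$T\nu(F_\ell^\pi)-(\kappa+1)T/M-\Delta-2M .$$

The proof is in Appendix B. The next lemma shows that a random order is good over short periods.

**Lemma 2.** *There is an absolute constant $K$ with the following property. Take $2^m$ cells, $m\ge1$, each containing at most $4H$ slots, where $H=m2^m$. Give the slots independent uniform stamps in $(0,1)$. With probability at least $1-4^{-m}$, some transfer on these cells has $\Psi(1)=0$ and*
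$$\operatorname{Lip}\Psi+\sup_{0\le t\le1}|N(t)-tN(1)+\nabla\Psi(t)|_1\le KH .$$

Lemma 2 is related to Shor's matching theorem [11], [15], which bounds the average displacement in one coordinate and the maximum in the other. A memory limit requires a bound at every instant. Our proof, in Appendix C, uses dyadic feedback of the kind found in [11], [16], [17], with gains that shrink as a transfer rate nears its limit.

### B. The Algorithm

Over long periods we balance the links deterministically. We use the Beck–Fiala theorem [18]: if each of finitely many real variables lies in at most $t$ of some given sets, then the variables can be rounded up or down so that each set's sum changes by at most $t$. For $j\ge1$, partition the cells of each link into *$j$-groups* of $\lceil L2^{j/2}\rceil$ consecutive cells, the last group possibly being shorter.

1. **Choose the slots.** If $M<L^2$, put $\tau=1$, draw $MH$ actions independently from $\pi$, and go to Step 3. Otherwise put $\tau=M$. Round the vector $MH\tau\,\pi$ to integers, with error at most $2L$ on every cell and every $(\log M)$-group of every link. Assign these slots to the interval $(0,\tau]$.
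2. **Halve repeatedly.** Divide the slots of each dyadic interval of length $2^j\ge2$ between its halves. The left half receives half the slots of every cell and every $j$-group of every link, up to an error of $2L$.
3. **Order each unit interval.** Give its slots independent uniform stamps. If $M\ge L^2$, keep a favorable outcome, as specified in Appendix D.
4. **Assign packets.** Apply Lemma 1 to each link that is $(O(1),O(Mm))$-balanced, with the constants of Appendix D. Any other link sends dummies. Clear all memory at the end of the frame.

Steps 1 and 2 are possible because a slot lies in one cell and one group per link.

**Theorem 2.** *For all $B,L\ge2$, $\ \epsilon^*(B,L)=O(\log\min\{B,L\}/B)$.*

The proof is in Appendix D. Randomness acts only on runs of $M_0\le2L^2$ cells, which span $O(\log L)$ dyadic scales. The errors of Step 2 are summable over all coarser scales. This is why the logarithm stops growing once $B$ exceeds $L$.

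## V. A Matching Lower Bound

Our networks consist of disjoint transmitter–receiver pairs, all of which may be active together, and some auxiliary nodes with no links of their own. The set of active auxiliary nodes determines a *selector* $s$. Under selector $s$, an active link $\ell$ has rate
$$\frac12+\frac{Z_\ell(s)}{10Z_{\max}},\qquad |Z_\ell(s)|\le Z_{\max}.$$
We choose the numbers $Z_\ell(s)$ to have two properties.

- **P1.** For each link, the selectors can be split into *partners* $s,\bar s$ with $Z_\ell(\bar s)=-Z_\ell(s)$.
- **P2.** For each selector, the average of $Z_\ell(s)$ over the links is zero.

By P1, uniform use of the selectors gives $\frac12\mathbf 1\in\Gamma_\infty$. By P2, no selector is favorable on average. We arrange the partners along expanders, so that no order keeps them close together for most links.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $B\ge2$ and $L\ge6$, some network of this form, with at most $L$ links and $O(\log B)$ auxiliary nodes, has $\frac12\mathbf 1\in\Gamma_\infty$, while every vector in $\Gamma_B$ has average entry at most*
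$$\frac12-c\,\frac{\log\min\{B,L\}}{B}.$$

The proof is in Appendix E. Combining the two theorems gives the main result.

**Corollary 1.** *For all $B\ge2$ and $L\ge6$, $\ \epsilon^*(B,L)=\Theta(\log\min\{B,L\}/B)$.*

As in [10], [13], the logarithm comes from planar matching with time as one coordinate. The matching theorem of [12] cannot be applied directly. The scheduler chooses the points and may repeat them, and the number of links may be far smaller than $B$. We therefore prove a matching bound for every schedule, using only expansion and four-wise independence.

## VI. Discussions

### A. When One Partial Packet Suffices

If all nonzero rates are reciprocals of integers, or if each link has only one nonzero rate, then $\Gamma_1=\Gamma_\infty$. It is enough to hold each action for a long time, as the $T$-slot algorithm of [3] does. The same equality holds for a single link, whose covers can be scheduled one after another. Our lower bound does not cover $2\le L\le5$.

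The loss also depends on a slot carrying one packet. If a slot could be divided freely among packets, in the spirit of [19], its surplus could go to the next packet, and $B=1$ would again suffice.

### B. Dependence on the Network

A network with $N$ nodes has fewer than $N^2$ links, and Theorem 3 uses at most $2L+O(\log B)$ nodes. Hence the worst-case loss over $N$-node networks is $\Theta(\log\min\{B,N\}/B)$ for large $N$ and $2\le B\le2^{c'N}$, where $c'>0$ is an absolute constant.

The lower bound uses the freedom to choose $r_{ij}(s)$ arbitrarily. A particular propagation model may have smaller loss. The upper bound applies to every static model.

## VII. Conclusions

When link rates depend on the activation pattern, the full benefit of MIA requires combining slots from different patterns, and the links then compete over the order of the schedule. For networks with at most $L\ge6$ links, we found that a small loss of $\epsilon$ packets per slot per link requires $\Theta(\epsilon^{-1}\log\min\{L,1/\epsilon\})$ partial packets per link in the worst case, and that this many suffice.

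## Appendix A: Proof of Theorem 1

(a) Fix a sample path of a stable policy. Count the hops made over each link by the commodity $c$ packets delivered before time $t$. These counts satisfy flow conservation. Their sums over $c$, divided by $t$, lie in $\Gamma_B$, because the first $t$ slots form a frame. A subsequential limit gives the flows.

Conversely, decompose the flows into paths and fix $\delta>0$. Some frame supplies each link with at least $1-\delta$ times its load. Repeat this frame periodically. For arrival rates $(1-2\delta)\lambda$, choose each packet's path at random in proportion to the path flows. Give each pair of a path and a link its own queue and a proportional share of that link's packets. In each frame, serve only packets present at its start. Every path is then a tandem of queues whose service rates exceed its arrival rate, so it is stable. Let $\delta\to0$.

(b) In a frame, the slots of each decoded packet contain a cover. The empirical frequencies of actions and covers therefore satisfy the stated constraints, which define a closed set. Conversely, use each action $\lceil T\pi(\beta)\rceil$ times, form $\lfloor Ty_C\rfloor$ packets for each cover of each link, and let $T\to\infty$. ∎

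## Appendix B: Proof of Lemma 1

Multiply all stamps by $H$. The horizon becomes the integer $n=T/M$, and $\operatorname{Lip}\Psi\le\kappa$.

*Planning the packets.* We use linear grouping [20]. Let $q_a$ be the least rate in cell $a$. In an optimal solution for $\nu=\nu(F^\pi_\ell)$, distribute each occurrence of a rate among the cells in proportion to that rate's mass in them. Each cell is used with total weight at most $1/M$. Delete the covers that use cell $M$. In the others, replace each use of cell $a$ by a *request* of grade $a+1$.

Every rate in cell $a$ is at most $q_{a+1}$. We thus obtain multisets $C$ of grades with $\sum_aC(a)q_a\ge1$. Multiply the weights by $M$ and pass to a basic optimal solution. This leaves at most $M$ multisets, with
$$\sum_Cy_CC(a)\le1\ \text{ for all }a,\qquad M\nu-1\le\sum_Cy_C\le M .$$
For each $C$, plan one packet for every *window* $[(j-1)/y_C,\,j/y_C)$ contained in $[0,n)$. At least $T\nu-n-M$ packets are planned.

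Create a *token* $(a,p)$ for each grade $a$ and each $p=1,\dots,n$. We give each request of grade $a$ a distinct token $(a,p)$ such that $[p-1,p)$ meets its packet's window. Hall's condition holds: if a set of packets has windows with union $U$, then these packets make at most $|U|$ requests of grade $a$, and at least $|U|$ unit intervals meet $U$.

*Matching slots to tokens.* Regard the tokens as the vertices of a grid. Vertex $(a,p)$ has demand one, and is supplied by the slots of cell $a$ stamped in $(p-1,p]$. Put
$$\Phi_a(p)=\lfloor\kappa p+\Psi_a(p)\rfloor,\qquad E_a(p)=N_a(p)-p+\Phi_a(p)-\Phi_{a-1}(p).$$
Then $\Phi_a$ is nondecreasing and $|E(p)|_1\le\Delta+M$.

Send $\Phi_a(p)-\Phi_a(p-1)$ units from $(a+1,p)$ to $(a,p)$. Send $E_a(p)$ units from $(a,p)$ to $(a,p+1)$, where a negative value means the reverse direction. This integer flow meets every supply and demand. Units may leave the grid, and at most $\kappa n+\Delta+M$ fictitious units enter it, through the top row and the last column.

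Decompose the flow into paths. Each token receives either a fictitious unit or a distinct slot. Vertical flow only descends, so a slot received by $(a,p)$ has rate at least $q_a$. Cancel the packets that receive a fictitious unit. All others are decoded, which gives the stated count.

*Memory.* A packet stored after a slot of column $p$ has a slot in a column $\le p$ and a slot in a column $\ge p$. At most $\sum_C(y_C+2)\le3M$ windows meet $[p-1,p)$. If a packet's window lies before this interval, its tokens are in columns $\le p-1$, so one of its paths crosses between columns $p-1$ and $p$. If the window lies after the interval, one of its paths crosses between columns $p$ and $p+1$. Each of these cuts carries at most $\Delta+M$ paths. ∎

## Appendix C: Proof of Lemma 2

In this appendix $M=2^m$. For a path $x:[0,1]\to\mathbb R^M$, define the seminorm
$$\|x\|=\inf_\Psi\Big\{\operatorname{Lip}\Psi+\sup_t|x(t)+\nabla\Psi(t)|_1\Big\},$$
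where $\Psi$ ranges over transfers with $\Psi(1)=0$. Let $x(t)=N(t)-tN(1)$.

Changing one stamp changes $\|x\|$ by at most one, and there are at most $4MH$ stamps. McDiarmid's inequality gives
$$\Pr\{\|x\|\ge\mathbb E\|x\|+2H\}\le e^{-2m}\le4^{-m}.$$
It remains to prove $\mathbb E\|x\|=O(H)$.

The path $x$ is a sum of independent centered terms, one per slot. By Jensen's inequality, adding slots cannot decrease $\mathbb E\|x\|$. Independent Poisson counts of mean $16H$ are all at least $4H$ with probability at least $1/2$. At the cost of a factor two, we may therefore let the $N_a$ be independent unit-rate Poisson processes on $[0,16H]$, and rescale time at the end.

*1) The transfer.* At level $k=0,\dots,m-1$ there are $2^k$ dyadic intervals $I=(l,r]$ of cells. Let $W_I(t)$ be the count in the left half of $I$ minus the count in the right half.

Put $\eta=1/(100\sqrt m)$ and $f_0=f_M=1/2$. Proceeding from coarse to fine, define $f_c$ at the midpoint $c$ of $I$ by
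$$\bar f_I=\frac{f_l+f_r}2,\qquad g_I=\bar f_I(1-\bar f_I),\qquad f_c=\bar f_I-\eta g_I\sigma_I,$$
where
$$\sigma_I=\operatorname{sgn}D_I,\qquad D_I(t)=W_I(t)-2\eta\int_0^tg_I\sigma_I .$$
We take $\operatorname{sgn}0=0$. Between jumps, $D_I$ moves toward zero and stays there on reaching it, so it is uniquely defined. All $f_a$ lie in $(0,1)$.

Set $\Psi_a(t)=\int_0^t(f_a-1/2)$ and $Q=N+\nabla\Psi$. The sum of $Q$ over the left half of $I$, minus its sum over the right half, is $W_I+2\Psi_c-\Psi_l-\Psi_r=D_I$.

*2) The gains $g_I$ are rarely small.* Condition on all arrival times and on the level-$k$ interval of each arrival. This determines $\bar f_I$ for all $I$ at level $k$. The jumps of the corresponding $W_I$ remain independent fair signs, and negating $W_I$ negates $D_I$. Thus, for fixed $t$, the level-$k$ variables $\sigma_I(t)$ are conditionally independent and symmetric.

Let $\psi(f)=f^{-12}+(1-f)^{-12}$. Let $V_k(t)$ be the average of $(\psi(f_l)+\psi(f_r))/2$ over the intervals of level $k$. For $|v|\le1/100$,
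$$(1+v)^{-12}\le\min\{2^{1/4},\ 1-12v+100v^2\}.$$
Apply this to the two terms of $\psi(f_c)$. By convexity and induction, $\psi(\bar f_I)$ and $V_k$ are at most $2^{13+k/4}$ at level $k$, and
$$V_{k+1}\le(1+100\eta^2)V_k+\eta2^{-k-1}\sum_I\sigma_Ib_I ,$$
where $b_I$ depends only on $\bar f_I$ and $|b_I|\le12\psi(\bar f_I)$.

The squared coefficients of the $\sigma_I$ sum to $O(2^{-k/2}/m)$. By Hoeffding's inequality, the last term is $O(2^{-k/4})$ except with probability $M^{-6}$. Also $(1+100\eta^2)^m\le e^{1/100}$. Hence, for an absolute constant $K_1$, we have $V_k(t)\le K_1$ except with probability $M^{-5}$. It follows that $\mathbb E\int_0^{16H}(V_k-K_1)^+=O(1)$.

Fix $k$. Put $\theta=m|I|=H2^{-k}$ and
$$G_I(t)=\frac1\theta\int_0^t\max\Big\{1,\frac{t-v}\theta\Big\}^{-7/3}g_I(v)^{-12}\,dv .$$
The kernel is at most one and has integral at most two. Since $g_I^{-12}\le2^{11}\psi(\bar f_I)$, we conclude that
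$$\mathbb E\sup_t\,2^{-k}\sum_IG_I(t)=O(1).\tag{1}$$

*3) The noise.* Define
$$U_I(t)=\sup_{0\le s\le t}\frac{|W_I(t)-W_I(s)|}{|I|\sqrt m\,\max\{1,(t-s)/\theta\}^{2/3}} .$$
Cut the horizon into $2^{k+4}$ blocks of length $\theta$, and let $U_{I,b}$ be the supremum of $U_I$ on block $b$.

The process $W_I$ is a symmetric simple random walk with jump rate $|I|$. By Doob's inequality and the moments of this walk, its oscillation over a time $2^{j+1}\theta$ has $L^{32}$ norm $O(2^{j/2}|I|\sqrt m)$. Summing over dyadic ranges of $t-s$, and using $\sum_j2^{j/2-2j/3}<\infty$, gives $\mathbb EU_{I,b}^{32}=O(1)$.

The walks at one level are independent. Thus $S_b=2^{-k}\sum_IU_{I,b}^{16}$ has mean $O(1)$ and variance $O(2^{-k})$. Therefore
$$\mathbb E\sup_t\,2^{-k}\sum_IU_I(t)^{16}\le\max_b\mathbb ES_b+\Big(\sum_b\operatorname{Var}S_b\Big)^{1/2}=O(1).\tag{2}$$

*4) A pathwise bound.* Let $d_I=|D_I|/(|I|\sqrt m)$. We claim that
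$$d_I(t)^2=O\big(1+U_I(t)^{16}+G_I(t)\big).\tag{3}$$
Suppose $D_I(t)\ne0$, and let $[s,t]$ be the maximal interval ending at $t$ on which its sign is constant. Then
$$|D_I(t)|\le|W_I(t)-W_I(s-)|-2\eta\int_s^tg_I .$$
Write $\rho=(t-s)/\theta$ and $U=U_I(t)$. If $\rho\le1$, then $d_I(t)\le U$ and (3) holds.

Otherwise let $\gamma$ be the average of $g_I$ on $[s,t]$. We have $0<d_I(t)\le U\rho^{2/3}-\gamma\rho/50$, so $\rho^{1/3}\le50U/\gamma$. Hence
$$d_I(t)^2\le U^2\rho^2\rho^{-2/3}\le50^6U^8\gamma^{-6}\rho^{-2/3}\le50^6\big(U^{16}+\gamma^{-12}\rho^{-4/3}\big).$$
Jensen's inequality gives $\gamma^{-12}\le(\rho\theta)^{-1}\int_s^tg_I^{-12}$. Thus $\gamma^{-12}\rho^{-4/3}\le G_I(t)$, which proves (3).

*5) Summing the levels.* Let $\bar Q=M^{-1}\sum_aN_a$. Parseval's identity for the Haar basis gives
$$|Q-\bar Q\mathbf 1|_2^2=\sum_I\frac{D_I^2}{|I|}=Mm\sum_{k=0}^{m-1}2^{-k}\sum_{I\text{ at level }k}d_I^2 .$$
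By (1)–(3), its supremum over time has expectation $O(Mm^2)$. Cauchy–Schwarz then gives $\mathbb E\sup_t|Q-\bar Q\mathbf 1|_1=O(H)$. Doob's inequality gives $\mathbb E\sup_tM|\bar Q(t)-t|\le8\sqrt{MH}\le8H$. Hence $\mathbb E\sup_t|Q(t)-t\mathbf 1|_1=O(H)$.

Finally, subtract from $N$ and $\Psi$ their linear interpolations on $[0,16H]$, and rescale time to $[0,1]$. The residual at most doubles. The new transfer vanishes at time one and has Lipschitz constant at most $16H$. Thus $\mathbb E\|x\|=O(H)$. ∎

## Appendix D: Proof of Theorem 2

*Case $M<L^2$.* Here $M_0=M$ and $T=MH$. Fix a link and let $e_a=N_a(1)-H$, so that $\sum_ae_a=0$. By the Chernoff and Hoeffding bounds, with probability $1-O(1/M)$ every cell has at most $4H$ slots and every prefix sum of $e$ has absolute value at most $H$.

The transfer $\Psi_a(t)=-t\sum_{b\le a}e_b$ cancels $te$. Adding the transfer of Lemma 2 shows that the link is $(O(1),O(H))$-balanced with probability $1-O(1/M)$. By Lemma 1, it stores $O(Mm)$ packets and has expected rate at least $\nu(F_\ell^\pi)-O(1/M)$. By convexity, the vector of expected rates is achievable with the same memory.

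*Case $M\ge L^2$.* Here $H\ge M_0\ge L^2$ and $T=M^2H$. Fix a link, and let $\bar N$ interpolate $N$ linearly between integer times. Then
$$\bar N(t)-Ht\mathbf 1=\frac tM\,e^*+\sum_{j=1}^{\log M}\ \sum_{|I|=2^j}\phi_I(t)\,e^I .$$
Here $e^*$ is the error of Step 1, $e^I$ is the error in halving the time interval $I$, and $\phi_I$ is the tent function of height one on $I$.

Consider $e=e^I$ with $|I|=2^j$. Let $v_0=0$, and let $v_a=0$ when $a$ is the last cell of a $j$-group. Otherwise let $-v_a$ be the sum of $e$ from the start of the group through $a$. Then $e+\nabla v$ vanishes except at the last cell of each group, where it equals the group's sum. Since $L2^{j/2}\le M$,
$$|v|_\infty\le4L^22^{j/2},\qquad|e+\nabla v|_1\le2L\cdot\frac{2M}{L2^{j/2}}=4M2^{-j/2}.$$
Use the transfer $\phi_I(t)v$, and treat $e^*$ in the same way with $j=\log M$. At each time only one tent of each length is nonzero, and its slope is $\pm2^{1-j}$. Summing over $j$ gives a transfer with Lipschitz constant $O(L^2)=O(H)$ and residual $O(M)$.

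It remains to handle $N-\bar N$. By induction, an interval of length $2^j$ has at most $2^jH+4L$ slots in each cell. A unit interval thus has at most $4H$.

In a unit interval, apply Lemma 2 to each of the $M/M_0$ consecutive runs of $M_0$ cells of each link. The expected number of failures, over all links, is at most $LM/M_0^3$. In Step 3, keep an outcome with no more failures than this. On a failed run use the zero transfer, whose residual is at most $4HM_0$.

These transfers vanish at integer times and at the ends of the runs, so they join into one transfer. Its Lipschitz constant is at most $KH$, and its residual is at most
$$\frac M{M_0}KH+\frac{LM}{M_0^3}\,4HM_0=O(Mm).$$
Every link is therefore $(O(1),O(Mm))$-balanced. The frame length differs from $T$ by at most $2LM\le T/M$. Lemma 1 again gives memory $O(Mm)$ and loss $O(1/M)$.

*Choice of $M$.* If $M\le B$, then $m\le3\log\min\{B,L\}$. Take the largest power of two $M$ not exceeding a sufficiently small constant times $B/\log\min\{B,L\}$. If no such $M\ge2$ exists, the theorem follows from $\epsilon^*\le1$. ∎

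## Appendix E: Proof of Theorem 3

### A. Counting Pairs

Fix a frame of length $T$ that obeys the limit $B$. We cut it into *windows* of $n$ slots. By repeating the frame we may assume that $n$ divides $T$. Here $\mathbb E$ denotes the average over links, and $Z_t$ is a link's value at the selector of slot $t$.

No packet can be decoded from one slot. Call $\{t,t'\}$ a *pair* of a link if a packet is decoded from exactly these two slots. This requires $Z_t+Z_{t'}\ge0$. Let $u$ be the number of slots that belong to no pair. The link decodes at most
$$(T-u)/2+u/3=T/2-u/6\tag{4}$$
packets. At most $B$ pairs straddle any slot boundary. Moreover, $\sum_{\text{pairs}}(Z_t+Z_{t'})\le\sum_tZ_t+Z_{\max}u$. Using P2, we obtain
$$\sum_{\text{pairs}}|t-t'|\le BT,\qquad\mathbb E\sum_{\text{pairs}}(Z_t+Z_{t'})\le Z_{\max}\,\mathbb Eu.\tag{5}$$

### B. Six Links

There is a constant $\chi>0$ such that, for every $n$, some cubic bipartite multigraph on $2n$ vertices has at least $\chi|S|$ edges leaving every set $S$ of at most $n$ vertices (see [21] for expanders). Take its vertices as selectors, and split its edges into three perfect matchings. For each matching, create a link with values $+i$ and $-i$ at the ends of its $i$th edge. Create a second link with the opposite values. Properties P1 and P2 hold, with $Z_{\max}=n$.

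Let $w_s$ count the uses of $s$ in a window. Applying expansion to the level sets of $w$ gives $\sum_{\text{edges}}|w_s-w_{s'}|\ge\chi n$. On average over the links, at least $\chi n/3$ slots of the window therefore belong to no zero-sum pair inside the window.

Such a slot is unpaired, or lies in a pair of sum at least one, or lies in a pair that straddles a window boundary. By (5),
$$\chi T/3\le(1+2n)\,\mathbb Eu+2BT/n .$$
Taking $n=\lceil12B/\chi\rceil$ gives $\mathbb Eu=\Omega(T/B)$. With (4), this proves the theorem whenever $\min\{B,L\}$ is bounded by a constant.

### C. Many Links

Let $h\le B$ be a sufficiently large power of $2^8$. Put $D=h^2$ and $n=hJ$, where $J$ will be chosen below. The selectors are the elements $(d,v)$ of $\mathbb F_D\times\{1,\dots,J\}$.

Fix a list of $q$ permutations of $\{1,\dots,J\}$ whose average permutation matrix has norm at most $1/D$ on zero-sum vectors. A power of a bounded-degree expander with loops gives such a list, with $q$ a power of two and $D\le q\le D^{O(1)}$, for every $J$ [21]. Take the following four mutually independent random objects:

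- a uniform nonzero $\delta\in\mathbb F_D$;
- pairwise independent permutations $\rho_d$, each uniform on the list;
- pairwise independent heights $y_d$, each uniform on $\{1/D,2/D,\dots,1\}$;
- four-wise independent fair signs $\sigma_d$.

Random polynomials of degree at most three over finite fields realize these objects on a uniform sample space of size $h^{O(1)}$, independent of $J$. We create one link for each sample point.

Let $d^*$ be the first of $d$ and $d+\delta$ in a fixed ordering of $\mathbb F_D$. Selector $(d,v)$ belongs to *strip* $j=\rho_d(v)$, has height $y_{d^*}$, and has value
$$Z(d,v)=\pm\,\sigma_{d^*}\,(2j+y_{d^*}),$$
with the plus sign exactly when $d=d^*$. Its partner is the selector of the same strip with first coordinate $d+\delta$. Properties P1 and P2 hold, with $Z_{\max}=3J$.

For nonnegative functions $f,g$ on $\{1,\dots,J\}$ and $d\ne d'$, pairwise independence gives
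$$\mathbb E\sum_jf(\rho_d^{-1}j)\,g(\rho_{d'}^{-1}j)\le|f|_1|g|_1/J+|f|_2|g|_2/D .$$
Sum this over $d\ne d'$ and add the diagonal terms. For nonnegative weights $w$ on the selectors, with total $w(j)$ in strip $j$, we get
$$\mathbb E\sum_jw(j)^2\le|w|_1^2/J+2|w|_2^2 .\tag{6}$$
Taking $d'=d+\delta$ instead shows that, for any set $S$ of at most $n$ selectors,
$$\mathbb E\,\#\{s\in S:\bar s\in S\}\le\frac{|S|^2}{(D-1)J}+\frac{|S|}D\le\frac{3|S|}h .\tag{7}$$

Number the slots of a window $1,\dots,n$. Represent slot $t$, of height $y$, by the point $p_t=t/n+\mathrm iy\in\mathbb C$, with sign $\operatorname{sgn}Z_t$. Consider partial matchings between slots of opposite sign in strip $j$. Let $\operatorname{cost}_j$ be the minimum, over these matchings, of the total length plus the number of unmatched slots of the strip.

**Lemma 3.** *There is an absolute constant $c_0\in(0,1]$ such that every sequence of $n$ selectors satisfies $\mathbb E\sum_j\operatorname{cost}_j\ge c_0J\sqrt{h\log h}$.*

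We first finish the proof of the theorem. A pair with opposite signs, in one strip and one window, has length at most $|t-t'|/n+Z_t+Z_{t'}$. Any other pair inside one window has $Z_t+Z_{t'}\ge1$. Sum Lemma 3 over the windows and use (5):
$$\frac Tn\,c_0J\sqrt{h\log h}\le\mathbb Eu+2Z_{\max}\mathbb Eu+\frac{3BT}n\le7J\,\mathbb Eu+\frac{3BT}n .$$
Choose $J=\lceil6B/(c_0\sqrt{h\log h})\rceil$. Since $h\le B$, we have $J=O(B/\sqrt{h\log h})$. Therefore
$$\frac{\mathbb Eu}T\ge\frac{c_0\sqrt{h\log h}}{14\,hJ}=\Omega\Big(\frac{\log h}B\Big).$$
If $\min\{B,L\}$ exceeds a large constant, we can choose $h\le B$ with at most $L$ links and $\log h=\Omega(\log\min\{B,L\})$. There are $DJ=B^{O(1)}$ selectors, so $O(\log B)$ auxiliary nodes suffice. The theorem follows from (4). ∎

### D. Proof of Lemma 3

For four-wise independent signs, a sum $X=\sum_da_d\sigma_d$ satisfies $\mathbb EX^4\le3|a|_2^4$. The Paley–Zygmund inequality gives
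$$\Pr\{X^2\ge|a|_2^2/2\}\ge1/12 .\tag{8}$$
Let $w_s$ count the uses of $s$ in the window. Call a selector and its slots *heavy* if $w_s>2\sqrt h$, and *light* otherwise.

*Case 1: at least half the slots are heavy.* Put $k=8\sqrt h$. Let $\mathcal T$ contain the $k$ most frequently used selectors of each strip, with ties broken in a fixed order. The cost of a strip is at least the absolute value of the sum of its slots' signs. By (8) and Cauchy–Schwarz,
$$\mathbb E\sum_j\operatorname{cost}_j\ge\Omega(k^{-1/2})\ \mathbb E\sum_{s\in\mathcal T}(w_s-w_{\bar s})^+ .$$
For $x\ge\sqrt h$, the set $S_x=\{s:w_s>x\}$ has at most $J\sqrt h$ elements. By (6), an expected fraction of at most $1/4$ of them lie in strips with more than $k$ elements of $S_x$. The others belong to $\mathcal T$. By (7), an expected fraction of at most $1/4$ have their partner in $S_x$. Thus
$$\mathbb E\sum_{s\in\mathcal T}(w_s-w_{\bar s})^+\ge\frac12\int_{\sqrt h}^\infty|S_x|\,dx\ge\frac n8 .$$
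The expected cost is $\Omega(Jh^{3/4})$, which is more than required.

*Case 2: at least half the slots are light.* We first find many strips whose slots are spread over time. Call a light slot *usable* if its selector's partner does not occur in the window. By (7), the expected number of unusable light slots is at most $6n/\sqrt h$.

Cut the window into $R=h^{1/8}$ equal segments. At least $R/3$ of them contain $n/(4R)$ or more light slots. In such a segment, let $w'$ count the light slots by selector. By (6),
$$\mathbb E\sum_j\big(w'(j)-|w'|_1/J\big)^2\le4\sqrt h\,|w'|_1 .$$
Hence the expected fraction of strips receiving fewer than $h/(8R)$ of these slots is at most $64R/\sqrt h$.

Call a combination of a segment and a strip *full* if it has at least $h/(16R)$ usable slots. The expected fraction of combinations with more than $h/(16R)$ unusable light slots is at most $96/\sqrt h$. For large $h$, the expected fraction of full combinations is therefore at least $1/4$. In expectation, at least $J/8$ strips have $R/8$ or more full segments.

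This property depends only on $\delta$ and the permutations. Condition on them and fix such a strip. It suffices to prove that its expected cost is $\Omega(\sqrt{h\log h})$. Define
$$f(\zeta)=\sum_{t\text{ in the strip}}\frac{\operatorname{sgn}Z_t}{\zeta-p_t}.$$

*A small cost makes $f$ small.* We claim that, for every $x>0$,
$$\operatorname{area}\{\zeta\in[0,1]^2:|f(\zeta)|>x\}=O(\operatorname{cost}/x).\tag{9}$$
Each unmatched slot contributes a term with integral $O(1)$ in absolute value over the square. Markov's inequality handles these terms.

A matched pair contributes
$$\frac1{\zeta-p}-\frac1{\zeta-p'}=\int_{p'}^p\frac{d\xi}{(\zeta-\xi)^2}.$$
The matched pairs together thus contribute the convolution of $\zeta^{-2}$ with a complex measure. This measure is supported on finitely many line segments, and its total variation is at most their total length.

The Calderón–Zygmund weak type inequality [22, Ch. II] states that $\operatorname{area}\{|\mathrm{p.v.}\,\zeta^{-2}*g|>x\}=O(\|g\|_{L^1}/x)$. Apply it to a radial mollification of the measure. By the mean value property, mollification does not change the convolution outside a small neighborhood of the segments. Shrinking this neighborhood proves (9).

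*The function $f$ is large.* For a segment $r$, put
$$\varphi(r)=\sum_{r'\text{ full}}\frac1{|r-r'|+1}.$$
Its average over $r$ is at least $\frac18\ln(R/2)$, and its maximum is at most $2(1+\ln R)$. Hence $\varphi(r)=\Omega(\log h)$ for a constant fraction of the segments. Fix $\zeta=a+\mathrm ib$ in the unit square, away from the finitely many possible $p_t$, with $a$ in such a segment $r$.

If $y(t)$ is the height of slot $t$, then
$$-\operatorname{Im}f(\zeta)=\sum_t(\operatorname{sgn}Z_t)\,G_t,\qquad G_t=\frac{b-y(t)}{|\zeta-p_t|^2}.$$
Given the heights, this is a linear combination of the $\sigma_d$. Distinct usable selectors of the strip have distinct sign variables. For one such selector, all the $G_t$ have the same sign, and its partner contributes nothing. The squared coefficients therefore sum to at least $\sum_{t\text{ usable}}G_t^2$.

For a slot in segment $r'$, put $X_t=(|r-r'|+1)/R$, so that $|a-t/n|\le X_t\le1$. The event $\mathcal E_t=\{X_t/4\le|b-y(t)|\le X_t/2\}$ has probability at least $X_t/8$, and it implies $|G_t|\ge1/(5X_t)$. So the squared coefficients sum to at least
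$$V=\sum_{t\text{ usable}}\frac{\mathbf 1(\mathcal E_t)}{25X_t^2},\qquad\text{where}\qquad\mathbb EV\ge\frac{h\,\varphi(r)}{3200}=\Omega(h\log h).$$
Each selector contributes at most $2\sqrt h\,R^2=2h^{3/4}$ to $V$, and these contributions are pairwise independent. Thus $\operatorname{Var}V\le2h^{3/4}\,\mathbb EV$. By Chebyshev's inequality, $V\ge\mathbb EV/2$ with probability at least $1/2$.

By (8), $|f(\zeta)|=\Omega(\sqrt{h\log h})$ with probability at least $1/24$. This holds on a set of $\zeta$ of area $\Omega(1)$. Taking expectations in (9) gives $\mathbb E\operatorname{cost}=\Omega(\sqrt{h\log h})$. ∎
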